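# Data requirements of reward and feedback estimation for smooth control-affine agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how many more noisy state-action pairs are needed to estimate the reward of an optimal agent than to estimate its feedback law. The state cost, value function, and feedback law are unknown functions with $\beta$ bounded derivatives. The input matrix is known and regular, the control weight is identifiable up to scale, and errors are measured uniformly on a cube, modulo reward shaping. If the drift lies in the span of the input fields, the two tasks need the same order of data. Otherwise, the ratio at accuracy $\varepsilon$ is $\varepsilon^{-1/\beta}$ for one input, $\log(1/\varepsilon)$ for two inputs, and bounded for three or more. The lower bounds hold even if the learner may query the agent. If the recorded states cover the domain and $2\beta^2$ is at least the state dimension, the bounds are attained by querying a recursively estimated controller instead.

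## I. Introduction

Inverse reinforcement learning (IRL) recovers a reward, or cost, from observed behavior [1]. To cope with limited data, Self, Mahmud, Hareland, and Kamalapurkar [2] estimate the agent's feedback law and query the estimate to create artificial data. Their method is intended for agents whose feedback law takes less data to learn than their reward. Which agents have this property is left open, as is the effect of noise. Their guarantee also requires fixed features and a rank condition on the artificial data.

Statistical guarantees for IRL are available for finite decision processes [3], linear reward classes [4], and smooth functionals of the reward in finite-action softmax models [5]. Consistency under noise is studied in [6], and nonuniqueness for linear systems in [7]. These results do not compare the two estimation problems for nonparametric rewards of nonlinear control systems.

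The main contribution of this paper is a sharp comparison. Consider an agent with $n$ states and $m$ inputs whose state cost, value function, and feedback law all have $\beta$ bounded derivatives. Suppose that its input matrix is known and regular and that its control weight is identifiable (Assumptions 1–3). Let $N_k(\varepsilon)$ and $N_r(\varepsilon)$ be the numbers of noisy state-action pairs needed for the feedback law and for the reward. If the drift leaves the span of the input fields, Theorem 3 gives

$$
\frac{N_r(\varepsilon)}{N_k(\varepsilon)}\asymp
\begin{cases}
\varepsilon^{-1/\beta},&m=1,\\
\log(1/\varepsilon),&m=2,\\
1,&m\ge3.
\end{cases}
$$

The order of the ratio depends neither on $n$ nor on the Lie brackets of the system. In contrast, Theorem 4 shows that, under regularity conditions, the map from feedback law to reward is only Hölder continuous, with an exponent set by those brackets. With three inputs, therefore, the inversion is ill-conditioned but costs only a constant factor in data.

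The key observation is that the feedback law measures the derivatives of the value function in $m$ directions. Recovering the other derivatives requires integration along those directions, and the noise is averaged over the available paths. The resulting variance factor is the effective resistance of an $m$-dimensional grid, which is bounded exactly when $m\ge3$. To benefit from this averaging, the estimator of Theorem 2 deliberately overfits the controller before querying it.

Several ingredients have precedents. Estimating the policy first goes back to [8], and the rate for $N_k$ is the classical regression rate [9]. Integration of noisy coordinate derivatives is used in [10], [11]. The linear, logarithmic, and bounded variance laws are known for relative measurements on graphs [12], and Lemma 1 adapts the method of random paths [13]. The recursion in Section IV is a variant of the decorrelation method of [14].

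Section II fixes notation and Section III states the problem. Sections IV and V develop the controller and reward estimators. Section VI proves the main theorem and treats bounded errors. Section VII gives an example, and Section VIII concludes.

## II. Notation

The symbols $c$ and $C$ denote positive constants that may change between occurrences. They depend only on the fixed problem data, and not on the accuracy or the unknown agent. The relation $a\asymp b$ means $cb\le a\le Cb$. Function norms are taken over the cube $\Omega$ below unless another domain is indicated. The flow of a vector field $v$ is $e^{tv}$. The resolution $h>0$ is always sufficiently small, and

$$
G_1(h)=1/h,\qquad G_2(h)=\log(1/h),\qquad G_m(h)=1\quad(m\ge3).
$$

## III. Problem Formulation

Consider the dynamics and cost

$$
\dot x=f(x)+g(x)u,\qquad \int_0^\infty\big(Q(x)+u^TRu\big)\,dt,
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $g=[g_1,\dots,g_m]$ is smooth, $f(0)=0$, and $f\in C^\beta$ for an integer $\beta\ge1$. Write $XW:=g^T\nabla W$.

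An *agent* consists of a symmetric positive definite matrix $R$ and a positive definite, radially unbounded $V\in C^1(\mathbb R^n)$. Its feedback law and state cost are

$$
k=-\tfrac12R^{-1}XV,\qquad Q=k^TRk-f\cdot\nabla V. \tag{1}
$$

It is required that $k$ be locally Lipschitz and $Q$ positive definite. The identity $\dot V+Q+u^TRu=(u-k)^TR(u-k)$ shows that $k$ is stabilizing, and optimal among inputs that drive the state to zero.

Let $\Omega$ be a closed cube and $\Omega_0$ a closed cube in its interior. The drift is *matched* if $f(x)\in\operatorname{range}g(x)$ for all $x\in\Omega_0$, and *unmatched* otherwise. Throughout, $G:=1$ for a matched drift and $G:=G_m(h)$ for an unmatched drift.

**Assumption 1.** The matrix $g$ is known. With $x=(y,z)\in\mathbb R^\ell\times\mathbb R^{n-\ell}$, at every point of $\Omega$ the fields $g_i$ are linearly independent and, together with their iterated Lie brackets, span $\mathbb R^\ell\times\{0\}$.

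The case $\ell=n$ is allowed. By the Frobenius theorem, any smooth $g$ of full column rank has this form, in suitable coordinates, near each point of an open dense set.

**Assumption 2.** The scale is fixed by $\operatorname{tr}R=m$. Moreover, $R\succeq I/M$, and the $C^\beta$ norms of $f,V,k,Q$ are at most $M$.

Let $\mathcal G$ be the closure of $\{XW:W\in C^1(\Omega)\}$ in $L^2(\Omega;\mathbb R^m)$. By (1), $Rk\in\mathcal G$.

**Assumption 3.** For a fixed $\gamma>0$, every symmetric matrix $S$ with zero trace satisfies $\operatorname{dist}(Sk,\mathcal G)\ge\gamma\|S\|$.

Assumption 3 says that the control weight is identifiable. It is vacuous for $m=1$. By Lemma 3, it holds for some $\gamma$ after an arbitrarily small perturbation of the agent.

Let $\mathcal A$ be the class of agents that satisfy Assumptions 2 and 3. It is assumed to contain a reference agent $(V_0,R_0)$ for which the inequalities are strict (for $S\ne0$).

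Replacing $V$ by $V-\varphi(z)$ leaves $k$ unchanged on $\Omega$ and adds the shaping term $f\cdot\nabla\varphi$ to $Q$ [15]. Errors in $Q$ are therefore measured by the seminorm

$$
[v]_D:=\inf_{\varphi=\varphi(z)\in C^1}\ \sup_D|v-f\cdot\nabla\varphi|,
$$

which is the supremum norm when $\ell=n$. There is no other ambiguity. Two agents in $\mathcal A$ with the same feedback law have the same $R$ by Assumption 3, so their value functions differ on $\Omega$ by a function of $z$.

The learner records pairs

$$
(x_i,u_i),\qquad u_i=k(x_i)+\xi_i,\qquad i=1,\dots,N.
$$

Let $\mathcal F_i$ be generated by the first $i$ records. Given $\mathcal F_{i-1}$ and $x_i$, the noise $\xi_i$ has law $\mathcal N(0,\sigma^2I)$, where $\sigma>0$ is fixed.

Suppose that the learner knows $f$ and may choose each $x_i$ using past records and independent randomness. Define $N_k(\varepsilon)$ and $N_r(\varepsilon)$ as the least $N$ for which some such learner achieves, respectively,

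$$
\sup_{\Omega_0}|\hat k-k|\le\varepsilon
\qquad\text{and}\qquad
\|\hat R-R\|+[\hat Q-Q]_{\Omega_0}\le\varepsilon
$$

with probability at least $2/3$ for every agent in $\mathcal A$.

The online estimator developed below has less information. It cannot choose the states. It knows whether the drift is matched, but otherwise sees $f$ only through measurements $d_i=f(x_i)+\xi_i'$ included in the records. Here $\xi_i'$ is conditionally centered and sub-Gaussian with parameter $\sigma$. The states may depend on past noise, subject to the following coverage condition.

**Assumption 4.** There are $n_0\in\mathbb N$ and $c_0>0$ such that, for every cube $D\subset\Omega$ and every $j\ge0$,

$$
\mathbb P\big(x_i\in D\text{ for some }jn_0<i\le(j+1)n_0\mid\mathcal F_{jn_0}\big)\ge c_0\operatorname{vol}D .
$$

For example, Assumption 4 holds for demonstrations of fixed length whose initial states are independent with a density bounded below on $\Omega$.

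## IV. Optimal Controller Estimation

The second stage needs a controller estimate with very small bias and with noise that can be averaged. This section constructs one whose weights are fixed before the corresponding action is seen.

### A. Controller Estimation Formulation

Tile $\Omega$ by cells of side $s$, and split each cell into $L^n$ equal subcells, where $L$ is a constant chosen below. In each cell, let $\psi(x)$ list the monomials of degree less than $\beta$ in coordinates that map the cell to the unit cube. Scale $\psi$ by a constant so that $|\psi|\le1$.

Each cell processes its records in *sweeps*. A record is accepted if its subcell has not yet supplied one in the current sweep. The sweep ends when every subcell has supplied one.

The cell stores matrices $\hat\Theta$ and $Z$, both initially zero. At the start of each of the first $q$ sweeps, $I/q$ is added to $Z$. An accepted record, with $\psi_i=\psi(x_i)$, produces the update

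$$
w_i=Z\psi_i,\qquad \hat\Theta\leftarrow\hat\Theta+w_iu_i^T,\qquad Z\leftarrow Z-w_i\psi_i^T. \tag{2}
$$

The cell finishes after $2q$ sweeps, and its estimate is $\hat k_{s,q}=\hat\Theta^T\psi$.

### B. Analysis

The following standard martingale bound is used. If $c_i$ is determined by $\mathcal F_{i-1}$ and $x_i$, and $\sum_i|c_i|^2\le v$ surely, then

$$
\mathbb P\Big(\Big|\sum_i c_i\cdot\xi_i\Big|>t\Big)\le2e^{-t^2/(2\sigma^2v)}. \tag{3}
$$

**Theorem 1.** *Under Assumptions 2 and 4, there are constants $L$ and $\varrho<1$ with the following property. If $N\ge Cqs^{-n}$, all cells finish with probability at least $1-Cs^{-n}e^{-q}$. On that event,*

$$
\hat k_{s,q}-k=b+\sum_{i\le N}a_i\xi_i,\qquad \|b\|_\infty\le C(s^\beta+\varrho^q). \tag{4}
$$

*Each scalar function $a_i$ is determined by $\mathcal F_{i-1}$ and $x_i$, is supported in the cell of $x_i$, and is bounded by $C/q$. At most $Cq$ of them are nonzero in any cell.*

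*Proof.* By equivalence of norms, a polynomial of degree less than $\beta$ on the unit cube has Lipschitz constant at most $C$ times its supremum. Hence, for large $L$, only the zero polynomial vanishes somewhere in every closed subcell.

During a sweep, $Z$ is multiplied by $\prod_i(I-\psi_i\psi_i^T)$. Each factor is nonexpansive, and it preserves the length of a vector only if that vector is orthogonal to $\psi_i$, in which case the vector is unchanged. A vector whose length is preserved by the product is thus orthogonal to every $\psi_i$, and is zero. By compactness of the subcells and finiteness of their orderings, the product has norm at most some $\varrho<1$.

It follows that $\|Z\|\le1/(q(1-\varrho))$ at all times, and that the final value satisfies $\|Z_{\rm end}\|\le C\varrho^q$. Summing (2) gives $\sum_iw_i\psi_i^T=I-Z_{\rm end}$.

By Taylor's theorem, $k=\Theta^T\psi+r$ on the cell, with $\|\Theta\|\le C$ and $|r|\le Cs^\beta$. Therefore

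$$
\hat\Theta-\Theta=-Z_{\rm end}\Theta+\sum_iw_ir(x_i)^T+\sum_iw_i\xi_i^T. \tag{5}
$$

There are $2qL^n$ accepted records, and $|w_i|\le C/q$. This proves (4), with $a_i=w_i^T\psi$ on the cell for accepted records and $a_i=0$ otherwise.

Finally, apply Assumption 4 to a subcell that is missing from the current sweep. In each block of $n_0$ records, an unfinished cell accepts a record with conditional probability at least $cs^n$. Binomial domination and the Chernoff bound show that the cell finishes with probability at least $1-e^{-q}$. A union bound over the cells completes the proof. ∎

Let $C_0$ be a large constant. The *coarse estimate* $\tilde k$ uses $s\asymp h$ and $q=\lceil C_0h^{-2\beta}\log(1/h)\rceil$. The same recursion applied to the $d_i$ gives $\tilde f$. Applying (3) to the entries of (5), with $v=C/q$, shows that

$$
\|\tilde k-k\|_\infty+\|\tilde f-f\|_\infty\le Ch^\beta \tag{6}
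$$

with probability at least $1-h/2$, once $N\ge Ch^{-2\beta-n}\log(1/h)$.

## V. Inverse Reinforcement Learning

In this section, the estimated controller is queried along artificial paths that follow the input fields. Integrating the answers reconstructs the value function.

### A. Querying the Controller Estimate

Fix closed cubes $\Omega_0\subset\Omega_1\subset\Omega_2\subset\Omega$, each in the interior of the next.

**Lemma 1.** *Under Assumption 1, there are a smooth probability density $\nu(y)$ and a linear map $\mathcal I$, from bounded Borel fields $w:\Omega\to\mathbb R^m$ to functions on $\Omega_1$, such that*

$$
\mathcal I(XW)=W-\overline W,\qquad \overline W(z):=\int W(y,z)\nu(y)\,dy, \tag{7}
$$

*for all $W\in C^1(\Omega)$. The map is bounded in the supremum, $L^2$, and $C^1$ norms. For every ball $B\subset\Omega_1$ of radius $h$,*

$$
\int_B|\mathcal Iw|\le C\min\Big\{h\|w\|_{L^1},\ h^{1+n/2}G_m(h)^{1/2}\|w\|_{L^2}\Big\}. \tag{8}
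$$

*Proof.* The first step constructs a map $P$ that satisfies (7) on $\Omega_2$. Two facts about bracket-generating fields on a connected $\ell$-manifold are used [16]. Any two points are joined by a finite composition of their flows (Chow–Rashevskii). From any point, some composition of $\ell$ flows has rank $\ell$, as a function of the flow times, at some arbitrarily small times (Krener).

Let $y^\circ$ be the $y$-coordinate of the center of $\Omega$, and fix $x^\circ\in\Omega_2$. Within the open slice of $\Omega$ through $x^\circ$ on which $z$ is constant, follow a Krener composition by a fixed Chow composition that ends at $y=y^\circ$. This gives maps $\Phi_t$, where $t\in\mathbb R^\ell$ lists the Krener times. By the inverse function theorem, there are a neighborhood $O$ of $x^\circ$, a ball $T$ of times, and a neighborhood $Y$ of $y^\circ$ with the following property. For each $x\in O$, the map $t\mapsto y(\Phi_tx)$ is a diffeomorphism from $T$ onto a set containing $Y$, and all the paths stay in $\Omega$.

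Cover $\Omega_2$ by finitely many such $O$, and choose $\nu$ compactly supported in the intersection of the sets $Y$. A change of variables gives, for $x\in O$,

$$
W(x)-\overline W(z)=\int_T\big(W(x)-W(\Phi_tx)\big)\,\nu(y(\Phi_tx))\,|\det\partial_ty(\Phi_tx)|\,dt .
$$

The difference in the integrand is a finite sum of integrals of components of $XW$ along flow segments. Replace $XW$ by $w$ in those integrals, and combine the formulas by a smooth partition of unity. This defines $Pw$. It is an integral, over bounded parameter sets, of smooth multiples of $w$ composed with flow diffeomorphisms. Their derivatives and inverse Jacobians are uniformly bounded, so $P$ is bounded in the supremum, $L^1$, $L^2$, and $C^1$ norms.

The second step spreads the paths over all $m$ directions. For $a\in\mathbb R^m$, let $E_a=e^{\sum a_ig_i}$. Since $g$ has full column rank, a small $r_0$ can be chosen so that $E_a\Omega_1\subset\Omega_2$ and

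$$
|E_ax-E_{a'}x|\ge c|a-a'|\qquad(x\in\Omega_2,\ |a|,|a'|\le r_0). \tag{9}
$$

With the average taken over the ball $|a|\le r_0$, define

$$
\mathcal Iw(x)=\operatorname{avg}_a\Big(Pw(E_ax)-\int_0^1a\cdot w(E_{ta}x)\,dt\Big).
$$

For $w=XW$, the inner integral is $W(E_ax)-W(x)$. The flows preserve $z$, so (7) follows. The norm bounds follow as for $P$.

Substituting $a'=ta$ gives

$$
|\mathcal Iw(x)|\le C\int_{|a|\le r_0}|a|^{1-m}\,(|w|+|Pw|)(E_ax)\,da .
$$

Hence $\int_B|\mathcal Iw|\le C\int_{\Omega_2}(|w|+|Pw|)H$, where

$$
H(x)=\int_{|a|\le r_0}|a|^{1-m}\,\mathbf 1\{E_{-a}x\in B\}\,da .
$$

By (9), the contributing $a$ form a set of diameter at most $Ch$. Thus $H\le Ch$, which proves the first bound in (8). Since $\operatorname{vol}(E_aB)\le Ch^n$, also

$$
\int_{\Omega_2}H^2
\le Ch^n\iint_{\substack{|a|,|a'|\le r_0\\|a-a'|\le Ch}}|a|^{1-m}|a'|^{1-m}\,da\,da'
\le Ch^{n+m}\int_0^{r_0}\max(r,h)^{1-m}\,dr .
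$$

The last expression is at most $Ch^{n+2}G_m(h)$. The Cauchy–Schwarz inequality gives the second bound. ∎

Let $K$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\beta-1$. Put $K_h=h^{-n}K(\cdot/h)$ and

$$
\Lambda_x(w):=\nabla(K_h*\mathcal Iw)(x),\qquad x\in\Omega_0 .
$$

Since $|\nabla K_h|\le Ch^{-n-1}$, Lemma 1 and duality give $\Lambda_x(w)=\int_\Omega\lambda_xw$ for a matrix kernel $\lambda_x$ with

$$
\|\lambda_x\|_\infty\le Ch^{-n},\qquad \|\lambda_x\|_{L^2}^2\le Ch^{-n}G_m(h). \tag{10}
$$

The norm bounds on $\mathcal I$ also give

$$
|\Lambda_x(w)|\le C\min\{h^{-1}\|w\|_\infty,\ \|w\|_{C^1}\}. \tag{11}
$$

**Lemma 2.** *If $f$, $W$, and $f\cdot\nabla W$ have $C^\beta$ norms at most $C$, then*

$$
\big[f\cdot\Lambda_{(\cdot)}(XW)-f\cdot\nabla W\big]_{\Omega_0}\le Ch^\beta .
$$

*Proof.* By (7), $f\cdot\Lambda_{(\cdot)}(XW)$ differs from $f\cdot(K_h*\nabla W)$ by the shaping term $f\cdot\nabla(K_h*\overline W)$. Next,

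$$
f\cdot(K_h*\nabla W)(x)-K_h*(f\cdot\nabla W)(x)=\int K_h(t)\big(f(x)-f(x-t)\big)\cdot\nabla W(x-t)\,dt .
$$

The difference of values of $f$ is a polynomial in $t$ without constant term, plus $O(|t|^\beta)$. The factor $\nabla W(x-t)$ is a polynomial plus $O(|t|^{\beta-1})$. Their product consists of terms of degrees $1,\dots,\beta-1$, which integrate to zero, plus $O(|t|^\beta)$. Finally, $K_h*(f\cdot\nabla W)=f\cdot\nabla W+O(h^\beta)$. ∎

The next lemma shows that Assumption 3 can be arranged by a small perturbation. For suitable $M$ and $\gamma$, it supplies a reference agent.

**Lemma 3.** *Let Assumption 1 hold, let $m\ge2$, and let $(V,R)$ be an agent. There is a compactly supported $U\in C^{\beta+1}$ such that, for all small $\tau$ with at most $m+1$ exceptions, $(V+\tau U,R)$ is an agent that satisfies Assumption 3 for some $\gamma>0$.*

*Proof.* Fix $x^\circ\ne0$ in the interior of $\Omega_0$. Let $U$ be $|x-x^\circ|^{\beta+3/2}$ times a smooth cutoff that equals one near $x^\circ$ and vanishes near the origin. Small $\tau$ preserves positivity of $V$ and $Q$.

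By rotational symmetry, the wavefront set of $U$ contains every direction at $x^\circ$. Choose $m+1$ covectors $\eta_j$ such that the vectors $a_j=g(x^\circ)^T\eta_j$ are the standard basis of $\mathbb R^m$ and its sum. For each $j$, at most one $\tau$ removes $(x^\circ,\eta_j)$ from the wavefront set of $V_\tau=V+\tau U$. Exclude those values.

Suppose that $Sk_\tau$ is the $L^2$ limit of fields $XW_i$, where $S$ is symmetric with zero trace. By Lemma 1, $W_i-\overline W_i$ converges in $L^2(\Omega_1)$ to a distributional solution of

$$
XW-A\,XV_\tau=0,\qquad A=-\tfrac12SR^{-1}.
$$

If $a_j$ and $Aa_j$ were independent, two of these equations would form a system for $(W,V_\tau)$ with invertible principal symbol at $(x^\circ,\eta_j)$. Solutions of a homogeneous system with smooth coefficients have no wavefront set at such a point [17, Sec. 18.1], which is a contradiction.

Thus every $a_j$ is an eigenvector of $A$, and $A$ is scalar. Then $S$ is a multiple of $R$, so $S=0$. Hence $S\mapsto\operatorname{dist}(Sk_\tau,\mathcal G)$ is a norm on a finite-dimensional space. ∎

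The reward estimator can now be defined. First, choose

$$
\hat R\in\operatorname*{arg\,min}_{S\succeq0,\ \operatorname{tr}S=m}\operatorname{dist}(S\tilde k,\mathcal G).
$$

For an unmatched drift, also run (2) with

$$
s\asymp h^{1+1/\beta},\qquad q=\big\lceil C_0h^{n/\beta-2\beta}G\log(1/h)\big\rceil, \tag{12}
$$

and call the result the *fine estimate* $\hat k$. Let $x'$ be the point nearest to $x$ in a fixed grid of $\Omega_0$ with spacing of order $h^{\beta+1}$. Set

$$
\hat p(x)=-2\Lambda_{x'}(\hat R\hat k),\qquad \hat Q=\tilde k^T\hat R\tilde k-\tilde f\cdot\hat p . \tag{13}
$$

For a matched drift, set instead $\hat Q=\tilde k^T\hat R\tilde k+2(g^+\tilde f)^T\hat R\tilde k$, where $g^+$ is the pseudoinverse.

### B. Analysis

**Theorem 2.** *Let Assumptions 1–3 hold, and let $N\ge Ch^{-2\beta-n}G\log(1/h)$. The bound*

$$
\|\hat R-R\|+[\hat Q-Q]_{\Omega_0}\le Ch^\beta
$$

*holds with probability at least $1-h$ in each of the following cases.*

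*(a) Assumption 4 holds, and either the drift is matched or $2\beta^2\ge n$.*

*(b) Each $x_i$ is uniform on $\Omega$ and independent of the past, and $\Lambda_{x'}(\hat R\hat k)$ in (13) is replaced by $N^{-1}\operatorname{vol}(\Omega)\sum_i\lambda_{x'}(x_i)\hat Ru_i$. Here $\beta\ge1$ is arbitrary.*

*Proof.* Work on the event (6). Assumption 3, the inclusion $Rk\in\mathcal G$, and minimality of $\hat R$ give

$$
\gamma\|\hat R-R\|\le\operatorname{dist}(\hat Rk,\mathcal G)\le\operatorname{dist}(R\tilde k,\mathcal G)+Ch^\beta\le Ch^\beta. \tag{14}
$$

For a matched drift, $Q=k^TRk+2(g^+f)^TRk$ on $\Omega_0$, and the result follows. Assume from now on that the drift is unmatched.

In case (a), the condition $2\beta^2\ge n$ implies that the parameters (12) satisfy

$$
q\ge C_0\log(1/h),\qquad qs^{-n}\asymp h^{-2\beta-n}G\log(1/h).
$$

For large $C_0$, Theorem 1 shows that all fine cells finish with probability at least $1-h/4$, and that $\|b\|_\infty\le Ch^{\beta+1}$.

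Let $S$ be any matrix with one entry equal to one and the others zero. By (11), $|\Lambda_{x'}(Sb)|\le Ch^\beta$. The noise in (4) contributes $\sum_ic_i\xi_i$, where $c_i=\int\lambda_{x'}Sa_i$. The Cauchy–Schwarz inequality on each cell, followed by (10), gives

$$
\sum_i\|c_i\|^2\le\frac{Cs^n}{q}\|\lambda_{x'}\|_{L^2}^2\le\frac{Ch^{2\beta}}{\log(1/h)} .
$$

The number of grid points is polynomial in $1/h$. Hence (3) and a union bound yield

$$
|\Lambda_{x'}(S\hat k)-\Lambda_{x'}(Sk)|\le Ch^\beta \tag{15}
$$

for all $x'$ and $S$, outside a further event of probability $h/4$.

In case (b), the variables $\operatorname{vol}(\Omega)\lambda_{x'}(x_i)Su_i$ are independent with mean $\Lambda_{x'}(Sk)$. Their moments of order $j\ge2$ are at most $C^jj!\,\|\lambda_{x'}\|_\infty^{j-2}\|\lambda_{x'}\|_{L^2}^2$. By Bernstein's inequality and (10), with probability at least $1-h/2$ all the sample means have error at most

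$$
C\sqrt{\frac{h^{-n}G\log(1/h)}{N}}+\frac{Ch^{-n}\log(1/h)}{N}\le Ch^\beta .
$$

Thus the analogue of (15) holds.

In either case, the bound extends by linearity to $S=\hat R$. By (11) and (14), $|\Lambda_{x'}((\hat R-R)k)|\le Ch^\beta$. Moreover,

$$
-2\Lambda_x(Rk)=\Lambda_x(XV)=K_h*\nabla(V-\overline V)(x)
$$

is bounded and has Lipschitz constant at most $C/h$ in $x$. It follows that $|\hat p(x)-\Lambda_x(XV)|\le Ch^\beta$ on $\Omega_0$. Together with (6), this gives

$$
\hat Q=k^TRk-f\cdot\Lambda_{(\cdot)}(XV)+O(h^\beta).
$$

Since $f\cdot\nabla V=k^TRk-Q$ is bounded in $C^\beta$, Lemma 2 completes the proof. ∎

## VI. Data Requirements

### A. Rewards That Are Hard to Distinguish

Let $k_0$ and $Q_0$ belong to the reference agent, and put $F=f+gk_0$. Since $F\cdot\nabla V_0=-Q_0-k_0^TR_0k_0$, the field $F$ is nonzero away from the origin. By (1), replacing $V_0$ by $V_0+\tau U$ gives

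$$
k-k_0=-\tfrac\tau2R_0^{-1}XU,\qquad
Q-Q_0=-\tau F\cdot\nabla U+\tfrac{\tau^2}4(XU)^TR_0^{-1}XU. \tag{16}
$$

Suppose that $\|U\|_{C^{\beta+1}}\le C$ and that $U$ is supported in a fixed closed ball $B_*\subset\operatorname{int}\Omega_0\setminus\{0\}$. Then the perturbed pair is an agent in $\mathcal A$ for a sufficiently small constant $\tau>0$. Such a $\tau$ is fixed below.

**Lemma 4.** *There is such a ball $B_*$ that contains, for every small $h$, disjoint compact sets $D_1,\dots,D_J$, with $J\ge c/h$, having the following property. Each $D_j$ supports a finite nonempty family $\mathcal U_j$ of smooth functions, possibly with repetitions, such that*

$$
\|U\|_{C^{\beta+1}}\le C,\qquad \|U\|_{C^1}\le Ch^\beta,\qquad [F\cdot\nabla U]_{D_j}\ge ch^\beta \tag{17}
$$

*for every $U\in\mathcal U_j$, and*

$$
\operatorname*{avg}_{U\in\mathcal U_j}|XU(x)|^2\le CJh^{2\beta+n}/G\qquad\text{for all }x. \tag{18}
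$$

*Proof.* Let $\chi$ be a smooth cutoff, equal to one near zero and supported in the unit ball, and put $\chi_e(v)=(e\cdot v)\chi(v)$. Each case below provides a radius $\rho$, a unit vector $e$ with $F\cdot e\ge c$ on $D_j$, and functions $U_p$. These satisfy $\nabla U_p(p)=h^\beta e$ and vanish where $|y-p_y|\ge2\rho$.

The following selection ensures the last bound in (17). Given a *base point* $p$, let $p^i$, $i=0,\dots,n$, be its translates by $3i\rho$ along the first $y$-axis. There are numbers $\alpha_i$ with

$$
\sum_i\alpha_if(p^i)=0,\qquad\sum_i|\alpha_i|=1 .
$$

The points $p^i$ share their $z$-coordinate, so the functional $v\mapsto\sum_i\alpha_iv(p^i)$ annihilates every shaping term. Select $i$ with $|\alpha_i|\ge1/(n+1)$. The gradient of $U_{p^i}$ vanishes at the other translates, so $[F\cdot\nabla U_{p^i}]_{D_j}\ge ch^\beta$. The family $\mathcal U_j$ contains one selected function for each base point.

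*Case 1: matched drift, or $m\ge3$.* Choose $B_*$ and $e$ with $F\cdot e\ge c$ on $B_*$. Take $\rho=h$ and

$$
U_p(x)=h^{\beta+1}\chi_e((x-p)/h).
$$

Let the $D_j$ be $J\asymp h^{-n}$ disjoint balls of radius $(3n+4)h$, each with its center as the only base point. The norm bounds follow by differentiation, and $|XU_p|^2\le Ch^{2\beta}$ gives (18).

*Case 2: unmatched drift and $m=1$.* Here $\ell=1$ and $n\ge2$. Choose $B_*$ and $e=(0,e_z)$ with $F\cdot e=f\cdot e\ge c$ on $B_*$. Take a small constant $\rho$ and

$$
U_p(x)=h^{\beta+1}\chi((y-p_y)/\rho)\,\chi_{e_z}((z-p_z)/h). \tag{19}
$$

Let each $D_j$ be the product of a fixed $y$-ball of radius $(3n+4)\rho$ and a $z$-ball of radius $2h$, with its center as the only base point. There are $J\asymp h^{1-n}$ disjoint sets of this form. The norm bounds again follow by differentiation. Since $X$ differentiates only in $y$, $|XU_p|^2\le Ch^{2\beta+2}$, which is (18).

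*Case 3: unmatched drift and $m=2$.* Here $n\ge3$. Choose $B_*$ on which $f$ has distance at least $c$ from $\operatorname{range}g$. Take $\rho=h^{2/3}$, and let the $D_j$ be $J\asymp\rho^{-n}$ disjoint balls of radius $(3n+4)\rho$, with centers $o_j$.

For a given $j$, let $\Pi$ be the orthogonal projection onto $\operatorname{range}g(o_j)$, and let $e$ be the direction of $(I-\Pi)f(o_j)$. Then $F\cdot e\ge c$ on $D_j$. Take a smooth $\eta$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. With $r=|\Pi(x-p)|$, set

$$
U_p(x)=h^{\beta+1}\,\eta\!\left(\frac{\log(r/h)}{\log(\rho/h)}\right)\chi_e\!\left(\frac{(I-\Pi)(x-p)}{h}\right).
$$

Derivatives of order $i\ge1$ of the factor containing $\eta$ vanish for $r\le h$ and are otherwise at most $C/(r^i\log(1/h))$. This gives the norm bounds. Since $g(x)^T=g(o_j)^T\Pi+O(\rho)$ on $D_j$,

$$
|XU_p(x)|\le Ch^\beta\left(\frac{h}{\max(r,h)\log(1/h)}+\rho\right)\mathbf 1\{r\le\rho,\ |(I-\Pi)(x-p)|\le h\}.
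$$

Use as base points the points of $o_j+h\mathbb Z^n$ within distance $\rho$ of $o_j$. Their number is of order $(\rho/h)^n$, and the selected centers lie in $n+1$ translates of this lattice.

For fixed $x$ and each lattice translate, at most $C4^i$ centers with $r\le2^ih$ make the indicator nonzero. Summing over the $O(\log(1/h))$ dyadic ranges of $r$ gives

$$
\sum_{U\in\mathcal U_j}|XU(x)|^2\le Ch^{2\beta}\left(\frac1{\log(1/h)}+\frac{\rho^4}{h^2}\right)\le\frac{Ch^{2\beta}}{\log(1/h)} .
$$

Division by the number of base points proves (18). ∎

### B. Analysis

**Theorem 3 (main result).** *Let Assumption 1 hold, let $\beta\ge1$ be an integer, and let $\mathcal A$ be the class defined in Section III. As $\varepsilon\to0$,*

$$
N_k(\varepsilon)\asymp\varepsilon^{-2-n/\beta}\log(1/\varepsilon)
$$

*and*

$$
N_r(\varepsilon)\asymp N_k(\varepsilon)\times
\begin{cases}
\varepsilon^{-1/\beta},&\text{unmatched drift and }m=1,\\
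\log(1/\varepsilon),&\text{unmatched drift and }m=2,\\
1,&\text{matched drift, or }m\ge3.
\end{cases}
$$

*Proof.* The upper bounds follow from (6) and Theorem 2(b), with $h^\beta$ a small multiple of $\varepsilon$.

For the lower bound on $N_r$, let $\theta_j\in\{0\}\cup\mathcal U_j$ and $V_\theta=V_0+\tau\sum_j\theta_j$. The supports are disjoint, so $(V_\theta,R_0)\in\mathcal A$. Write $\mathbb P_\theta$ for the law of the experiment.

By (16) and (17), $[Q_\theta-Q_0]_{D_j}$ is zero if $\theta_j=0$ and at least $c\tau h^\beta$ otherwise. Choose $h\asymp\varepsilon^{1/\beta}$ so that the latter exceeds $2\varepsilon$. For a learner that meets the requirement defining $N_r$, the set

$$
\hat{\mathcal S}=\{j:[\hat Q-Q_0]_{D_j}>\varepsilon\}
$$

equals $\operatorname{supp}\theta=\{j:\theta_j\ne0\}$ with $\mathbb P_\theta$-probability at least $2/3$.

Let $\pi$ be the prior with independent coordinates in which $\theta_j$ is zero with probability $1/2$ and otherwise uniform on $\mathcal U_j$. Draw $j$ uniformly, draw $U$ uniformly from $\mathcal U_j$, and draw the other coordinates from $\pi$. Let $\theta$ and $\theta'$ have $j$th coordinates $0$ and $U$, respectively. The data-processing inequality for the event $E=\{\hat{\mathcal S}=\operatorname{supp}\theta\}$ gives

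$$
\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\ge\tfrac23\log\frac1{\mathbb P_{\theta'}(E)}-\log2 .
$$

The pair $(j,\theta')$ has mass $2\pi(\theta')/J$ when $j\in\operatorname{supp}\theta'$. For fixed $\theta'$, the corresponding events $\{\hat{\mathcal S}=\operatorname{supp}\theta'\setminus\{j\}\}$ are disjoint. Thus the mean of $\mathbb P_{\theta'}(E)$ is at most $2/J$. By Jensen's inequality,

$$
\mathbb E\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\ge\tfrac23\log(J/2)-\log2\ge c\log(1/h). \tag{20}
$$

On the other hand, the chain rule for adaptive Gaussian observations and (16) give

$$
\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le C\,\mathbb E_\theta\sum_{i\le N}|XU(x_i)|^2 .
$$

The pair $(j,\theta)$ has mass at most $2\pi(\theta)/J$, and $U$ is independent of $\theta$ given $j$. Each $x_i$ lies in at most one $D_j$. Therefore (18) yields

$$
\mathbb E\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le\frac{CN}{J}\sup_x\sum_j\operatorname*{avg}_{U\in\mathcal U_j}|XU(x)|^2\le\frac{CNh^{2\beta+n}}{G}.
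$$

Comparison with (20) proves $N\ge ch^{-2\beta-n}G\log(1/h)$.

For $N_k$, use the functions of Case 1, centered at the base points, with $B_*$ and $e$ chosen so that $|g^Te|\ge c$ on $B_*$. Then $\sup_{D_j}|k_\theta-k_0|\ge c\tau h^\beta$ when $\theta_j\ne0$. The same argument applies with $G=1$. ∎

Under the hypotheses of Theorem 2(a), querying the estimated controller is therefore as data-efficient, up to a constant, as querying the agent itself.

### C. Bounded Controller Errors

The analysis in [2] passes a uniform bound on the controller error to the reward estimator. The accuracy available from such a bound is governed by

$$
\omega(\delta):=\sup\big\{[Q-Q']_{\Omega_0}:\text{ two agents in }\mathcal A\text{ with }\|k-k'\|_\infty\le\delta\big\}.
$$

Let $\Delta^j(x)$ be spanned by the input fields and their brackets of length at most $j$. The *depth* $\kappa$ of the drift is defined in two situations.

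- If $\ell<n$ and the $z$-component of $f$ is nonzero somewhere in $\Omega_0$, then $\kappa=\infty$.
- If $\ell=n$ and every $\Delta^j$ has constant rank on $\Omega$, the depth is $\kappa\ge2$ when $f\in\Delta^\kappa$ throughout $\Omega$ and $f\notin\Delta^{\kappa-1}$ somewhere in $\Omega_0$.

**Theorem 4.** *In the setting of Theorem 3, if the drift has depth $\kappa\in\{2,3,\dots,\infty\}$, then as $\delta\to0$,*

$$
\omega(\delta)\asymp\delta^{\beta/(\beta+1-1/\kappa)} .
$$

*Proof.* Consider two agents as in the definition of $\omega$. Since $Rk-R'k'\in\mathcal G$, Assumption 3 gives $\|R-R'\|\le C\delta$. Hence $W=V-V'$ satisfies $|XW|\le C\delta$ and $Q-Q'=-f\cdot\nabla W+O(\delta)$. Both $W$ and $f\cdot\nabla W$ are bounded in $C^\beta$. The upper bound follows from

$$
[f\cdot\nabla W]_{\Omega_0}\le C\big(h^\beta+\delta h^{1/\kappa-1}\big) \tag{21}
$$

by taking $h^{\beta+1-1/\kappa}=\delta$.

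For $\kappa=\infty$, (21) follows from Lemma 2 and (11).

For finite $\kappa$, the following equivalence of metrics for bracket-generating fields is used [18]. Suppose that a unit-time path has velocity $\sum_Ia_I(t)g_I$, where the $g_I$ are brackets of length $|I|\le\kappa$ and $|a_I|\le r^{|I|}$ with $r$ small. Then its endpoints are joined by a unit-time solution of $\dot x=g(x)u$ with $|u|\le Cr$, uniformly on compact sets.

By constancy of rank, $f$ is a combination of these brackets with bounded coefficients. Thus, for $x\in\Omega_0$, the function $v(t)=W(e^{tf}x)$ satisfies $|v(t)-v(0)|\le C\delta|t|^{1/\kappa}$. Its derivative $v'=(f\cdot\nabla W)(e^{tf}x)$ is bounded in $C^\beta$. The interpolation inequality

$$
|v'(0)|\le Ch^{-1}\sup_{|t|\le h}|v(t)-v(0)|+Ch^\beta\sup_{|t|\le h}|v^{(\beta+1)}(t)|
$$

proves (21).

For the lower bound, by (16) it suffices to find $U$, supported in a ball $B_*$ as above, with

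$$
\|U\|_{C^{\beta+1}}\le C,\qquad |XU|\le Ch^{\beta+1-1/\kappa},\qquad [F\cdot\nabla U]_{\Omega_0}\ge ch^\beta .
$$

For $\kappa=\infty$, use (19) with $y\in\mathbb R^\ell$, together with the selection in Lemma 4.

For finite $\kappa$, choose $x^\circ\ne0$ in the interior of $\Omega_0$ with $f(x^\circ)\notin\Delta^{\kappa-1}(x^\circ)$. Take privileged coordinates at $x^\circ$ [19]. These are smooth coordinates $\zeta_i$, centered at $x^\circ$, with integer weights $\mu_i\ge1$, such that $\Delta^j(x^\circ)$ is spanned by the $\partial/\partial\zeta_i$ with $\mu_i\le j$, and

$$
|X\zeta_i|\le C\Big(\sum_j|\zeta_j|^{1/\mu_j}\Big)^{\mu_i-1}.
$$

Some coordinate $\zeta_{i_0}$ of weight $\kappa$ satisfies $F\cdot\nabla\zeta_{i_0}\ne0$ at $x^\circ$. Let $e$ be the $i_0$th unit vector, and put

$$
r=h^{1/\kappa},\qquad l_i=\max(h,r^{\mu_i}),\qquad U=h^{\beta+1}\chi_e(\zeta_1/l_1,\dots,\zeta_n/l_n).
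$$

The first required bound holds because $l_i\ge h$. The third follows by evaluation at $x^\circ$, since $l_{i_0}=h$ and $\ell=n$.

On the support of $U$, setting the coordinates of weight greater than $\kappa$ to zero moves a point by at most $Ch$. Hence $|X\zeta_i|\le C(r^{\mu_i-1}+h)\le Cl_i/r$ there. The chain rule gives $|XU|\le Ch^{\beta+1}/r$, which is the second bound. ∎

A second stage that is given only an arbitrary $\delta$-accurate controller has worst-case error at least $\omega(\delta)/2$. In the setting of Theorem 4, it therefore needs $\delta\le C\varepsilon^{1+(1-1/\kappa)/\beta}$. By Theorem 3, the cost $N_k(\delta)$ of such a controller exceeds $N_r(\varepsilon)$ by a positive power of $1/\varepsilon$. The fine estimate avoids this cost because only its bias has to be small.

## VII. Example

Consider $m$ copies of the error dynamics simulated in [2]:

$$
\dot z=y,\qquad \dot y=-0.5z-0.5y+u,\qquad y,z,u\in\mathbb R^m .
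$$

Here $n=2m$, $\ell=m$, the drift is unmatched, and $\kappa=\infty$. A linear-quadratic regulator, perturbed by Lemma 3 if $m\ge2$, serves as the reference agent. Let the reward range over $\mathcal A$ with $\beta=2$, and write $\mathsf L=\log(1/\varepsilon)$. Theorems 3 and 4 give the following orders for the number of records.

| Inputs | Feedback law | Reward | Reward from a uniform controller bound |
|---|---|---|---|
| $1$ | $\varepsilon^{-3}\mathsf L$ | $\varepsilon^{-7/2}\mathsf L$ | $\varepsilon^{-9/2}\mathsf L$ |
| $2$ | $\varepsilon^{-4}\mathsf L$ | $\varepsilon^{-4}\mathsf L^2$ | $\varepsilon^{-6}\mathsf L$ |
| $3$ | $\varepsilon^{-5}\mathsf L$ | $\varepsilon^{-5}\mathsf L$ | $\varepsilon^{-15/2}\mathsf L$ |

In all three rows $2\beta^2\ge n$. The estimator (13) therefore attains the reward column from any record that satisfies Assumption 4.

## VIII. Conclusion

Under Assumptions 1–3, the reward needs a larger order of noisy data than the feedback law exactly when the drift is unmatched and the agent has one or two inputs. Given coverage and $2\beta^2\ge n$, estimating the controller and querying the estimate attains the optimal order, with no rank condition on the artificial data.

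The results assume a known input matrix and the same smoothness for the state cost, value function, and feedback law. They do not cover a single undisturbed trajectory that converges to the origin. Unequal smoothness, unknown input matrices, and general passive records with $2\beta^2<n$ remain open.
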